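\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\renewcommand{\phi}{\varphi}
\newcommand{\IQML}{\mathsf{IQML}}
\newcommand{\muIQML}{\mu\mathsf{IQML}}
\newcommand{\SFO}{2\mathsf{Sor.FO}}
\newcommand{\SFOp}{2\mathsf{Sor.FO}^{+}}
\newcommand{\SMSO}{2\mathsf{Sor.MSO}}
\newcommand{\EB}{[\exists]}
\newcommand{\AB}{[\forall]}
\newcommand{\ED}{\langle\exists\rangle}
\newcommand{\AD}{\langle\forall\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Suc}{\mathsf{Suc}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\lev}{\mathsf{lev}}

\begin{document}
\title{Invariance theorems for implicit modal quantification over finite and epistemic structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
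\titlerunning{Invariance theorems for implicit modal quantification}
\institute{}
\maketitle

\begin{abstract}
Implicitly quantified modal logic ($\IQML$) expresses necessity for some agent and for every agent, over Kripke structures that supply their own set of agents. Padmanabha and Ramanujam characterized it as the bisimulation invariant fragment of a two sorted first order logic. We show that the characterization also holds over finite structures, over epistemic (S5) structures and over finite epistemic structures, even when arbitrary quantifiers concerning only the agents are added. In each case $q$ nested world quantifiers cost modal depth at most $2^q-1$, and this bound is optimal. For two sorted monadic second order logic, the invariant fragment over all structures and over finite structures is the fixed point extension of $\IQML$; we prove this by reduction to the corresponding theorems for the modal $\mu$-calculus. This second characterization fails over epistemic structures, finite or not. It also fails when sets of labelled edges can be quantified.
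\end{abstract}

\section{Introduction}

Multi-modal logics usually provide one modality for each member of a fixed finite set of agents. In open systems neither the number of agents nor their names are known in advance, and the natural assertions take the form `somebody knows $\phi$' or `everybody knows $\phi$'. Grove and Halpern \cite{GH} study such assertions in an epistemic logic of names. Fitting, Thalmann and Voronkov \cite{FTV} allow explicit quantification over modal indices in term modal logic.

Padmanabha and Ramanujam \cite{PR} isolate a variable free fragment of term modal logic, called $\IQML$. Its modalities $\EB$ and $\AB$ stand for $\exists\tau\Box_\tau$ and $\forall\tau\Box_\tau$. Their main theorem, in the tradition of van Benthem \cite{vB}, identifies $\IQML$ with the bisimulation invariant fragment of a first order logic that has one sort for worlds and one for indices. The theorem places no conditions on the accessibility relations and assumes invariance over infinite structures as well as finite ones. The accompanying bound on modal depth is $2^{q_x+q_\tau}$, where $q_x$ and $q_\tau$ are the quantifier ranks of the two sorts.

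For basic modal logic much more is known. Rosen \cite{Rosen} proves the characterization over finite structures, and Otto \cite{Otto} obtains the optimal depth $2^q-1$. Janin and Walukiewicz \cite{JW} identify the $\mu$-calculus with the invariant fragment of monadic second order logic, and Colcombet, Doumane and Kuperberg \cite{CDK} do so over finite structures. For S5 structures, Dawar and Otto \cite{DO} treat multi-modal logic, Canavoi and Otto \cite{CaO} add common knowledge, and Ciardelli and Otto \cite{CiO} treat inquisitive epistemic logic. In these works on S5 the agents are fixed and bisimulations preserve their names.

The operator $\EB$ is also a monotone neighbourhood modality. First order characterizations of neighbourhood logics are due to Pauly and to Hansen, Kupke and Pacuit (see \cite{HKP}). Schr\"oder and Pattinson \cite{SP} give a coalgebraic version that covers finite structures. Enqvist, Seifan and Venema \cite{ESV1,ESV2} prove the Janin--Walukiewicz theorem for monotone neighbourhood structures of unrestricted size. The classical languages in these papers have no sort of agents, and so cannot say that two worlds owe their neighbourhoods to the same agent. On the epistemic side, the modality `somebody knows' is studied by {\AA}gotnes and W\'ang \cite{AW} and is related to hypergraphs by Ding, Liu and Wang \cite{DLW}. Ding and Yang \cite{DY} axiomatize it over S5 structures and give a general account of bisimulations for such bundled modalities.

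In this paper we strengthen the theorem of \cite{PR} as follows.
\begin{itemize}
\item The first order characterization holds over all, over countable and over finite structures, with or without the S5 condition. It holds even if the index sort is given arbitrary counting or higher order quantifiers. The optimal modal depth is $2^{q_x}-1$, regardless of the quantification over indices (Theorem~\ref{thm:fo}).
\item Without the S5 condition, the invariant fragment of two sorted monadic second order logic is the fixed point extension of $\IQML$, again over all, countable and finite structures (Theorem~\ref{thm:mso}). One quantifier over sets of labelled edges is enough to break this (Proposition~\ref{prop:edges}).
\item With the S5 condition, the monadic second order characterization is false in all three cases (Theorem~\ref{thm:fail}).
\end{itemize}
The non-epistemic part of Theorem~\ref{thm:fo} adapts Otto's argument, and Theorem~\ref{thm:mso} is a reduction to \cite{JW,CDK}. The two epistemic results need new constructions. Both turn on the fact that an equivalence class creates cycles, while a bisimulation that forgets the names of agents need not preserve the way successors are grouped into classes.

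\section{The logic}

We fix a finite set $\Ps$ of propositions. Nothing is lost by this, since a formula mentions only finitely many of them.

\begin{definition}[$\IQML$ and $\muIQML$ syntax]
The formulas of $\IQML$ are
$$\phi ::= \top \mid p \mid \neg\phi \mid \phi\land\phi \mid \EB\phi \mid \AB\phi \qquad (p\in\Ps).$$
The logic $\muIQML$ has in addition variables $X$ and formulas $\mu X.\phi$, where every free occurrence of $X$ in $\phi$ is under an even number of negations.
\end{definition}

We write $\AD$ for $\neg\EB\neg$, $\ED$ for $\neg\AB\neg$, and $\nu$ for the dual of $\mu$. The \emph{depth} of an $\IQML$ formula is the nesting depth of its modalities.

\begin{definition}[Structures]
A \emph{structure} is a tuple $\M=(W,I,(R_i)_{i\in I},\rho)$, where $W$ and $I$ are non-empty sets of worlds and indices (agents), $R_i\subseteq W\times W$, and $\rho:W\to 2^\Ps$. It is \emph{epistemic} if every $R_i$ is an equivalence relation. It is \emph{finite} (\emph{countable}) if both $W$ and $I$ are finite (at most countable).
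\end{definition}

We consider three \emph{size conditions}: unrestricted, countable and finite. The structures meeting one size condition form a \emph{general class}, and the epistemic ones among them form an \emph{epistemic class}. This gives six classes in all.

It is convenient to define the semantics in a slightly wider setting. A \emph{neighbourhood system} is a triple $(W,\Nb,\rho)$ in which $\Nb(w)$ is a non-empty family of subsets of $W$ for each $w\in W$. The \emph{successors} of $w$ are the elements of $\Suc(w)=\bigcup\Nb(w)$. A structure is regarded as a neighbourhood system by setting $\Nb(w)=\{R_i(w)\mid i\in I\}$, where $R_i(w)=\{v\mid (w,v)\in R_i\}$.

\begin{definition}[$\IQML$ and $\muIQML$ semantics]
Propositions, connectives and least fixed points have their usual meaning, and
$$\begin{array}{|lcl|}
\hline
w\models\EB\phi &\Leftrightarrow& \text{for some $N\in\Nb(w)$, every $v\in N$ satisfies $\phi$}\\
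w\models\AB\phi &\Leftrightarrow& \text{every $v\in\Suc(w)$ satisfies $\phi$}\\
\hline
\end{array}$$
\end{definition}

\begin{definition}[Two sorted logics]
The logic $\SFO$ has world variables $x,y,\dots$, index variables $\tau,\dots$, atoms $Q_p(x)$ and $R(x,\tau,y)$, and equality and first order quantifiers for each sort. The two atoms say that $p\in\rho(x)$ and that $(x,y)\in R_\tau$. We use two extensions.
\begin{itemize}
\item $\SMSO$ adds quantifiers over subsets of $W$ and over subsets of $I$, together with membership atoms.
\item $\SFOp$ adds arbitrary means of speaking about $I$ alone. It has variables for \emph{index objects}, namely elements of $I$, relations on $I$ and higher order objects over $I$. It admits any atom whose truth depends only on $I$ and on the values of such variables. It admits any quantifier that binds such variables and whose truth depends only on $I$ and on which values satisfy the formulas in its scope.
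\end{itemize}
The \emph{world rank} of a $\SFOp$ formula is the nesting depth of its world quantifiers.
\end{definition}

For instance, `for most agents', `for an even number of agents' and `for some linear order on the agents' are available in $\SFOp$, and do not increase the world rank. Writing out the semantics translates $\IQML$ into $\SFO$ and $\muIQML$ into $\SMSO$. The notation $\alpha(x)$ indicates that the world variable $x$ is the only free variable of $\alpha$.

\section{Bisimulation and modal equivalence}

The following is the notion of bisimulation from \cite{PR}, phrased in terms of neighbourhoods.

\begin{definition}[Bisimulation]
A relation $Z$ between two neighbourhood systems is a \emph{bisimulation} if both $Z$ and its converse satisfy the following conditions at every related pair $(w,w')$.
\begin{itemize}
\item \emph{(Val)} $\rho(w)=\rho'(w')$.
\item \emph{($\EB$forth)} For each $N\in\Nb(w)$ there is $N'\in\Nb'(w')$ such that every element of $N'$ is related to some element of $N$.
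\item \emph{($\ED$forth)} Every successor of $w$ is related to some successor of $w'$.
\end{itemize}
\end{definition}

Bisimulations compose, so bisimilarity is an equivalence relation. A formula $\alpha(x)$ is \emph{invariant over} a class $\Cl$ if it has the same truth value at any two bisimilar worlds of structures in $\Cl$.

A \emph{covering} is a map $\pi$ between neighbourhood systems that preserves the valuation and satisfies $\{\pi[N]\mid N\in\Nb(w)\}=\Nb'(\pi w)$ for all $w$. The graph of a covering is a bisimulation.

\begin{lemma}\label{lem:inv}
Bisimilar worlds satisfy the same closed $\muIQML$ formulas.
\end{lemma}
\begin{proof}
Given a bisimulation $Z$, call a pair of sets $(B,B')$ coherent if $v\in B\Leftrightarrow v'\in B'$ for all $(v,v')\in Z$. Propositions define coherent pairs. Complements, arbitrary unions and the two modal operators preserve coherence. Now use induction on the formula, with an inner induction on the ordinal approximants of a fixed point. \qed
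\end{proof}

The \emph{$k$-type} $\tp_k(w)$ is the set of $\IQML$ formulas of depth at most $k$ that hold at $w$. We write $w\equiv_k w'$ for equality of $k$-types, and $\tp_k[N]$ for $\{\tp_k(v)\mid v\in N\}$. Up to equivalence there are finitely many formulas of depth at most $k$. Hence there are finitely many $k$-types, and each of them, $t$, is defined by a formula $\chi_t$ of depth at most $k$.

\begin{lemma}\label{lem:types}
Let $w\equiv_{k+1}w'$. Then $\tp_k[\Suc(w)]=\tp_k[\Suc(w')]$, and for each $N\in\Nb(w)$ there is $N'\in\Nb'(w')$ with $\tp_k[N']\subseteq\tp_k[N]$.
\end{lemma}
\begin{proof}
The two worlds agree on each $\ED\chi_t$ and on $\EB\bigvee_{t\in\tp_k[N]}\chi_t$. \qed
\end{proof}

\section{Locality and the first order invariance theorem}

We can now state the first order theorem.

\begin{theorem}\label{thm:fo}
Let $\Cl$ be any of the six general or epistemic classes, and let $\alpha(x)\in\SFOp$ have world rank at most $q$. Then $\alpha$ is invariant over $\Cl$ iff it is equivalent over $\Cl$ to an $\IQML$ formula of depth at most $2^q-1$.

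If $\Ps\neq\emptyset$, this bound is optimal for every $q$ and each of the six classes, already for $\SFO$ formulas without nested index quantifiers.
\end{theorem}

The direction $(\Leftarrow)$ is Lemma~\ref{lem:inv}. For the converse, fix an invariant $\alpha$ for this section and the next, and put $\ell=2^q-1$. It is enough to show that $\equiv_\ell$-equivalent worlds of structures in $\Cl$ agree on $\alpha$. Then $\alpha$ is equivalent over $\Cl$ to a finite disjunction of formulas $\chi_t$ for $\ell$-types $t$.

We begin with locality, following Otto \cite{Otto}. \emph{Distance} is measured in the undirected graph on $W$ underlying $\bigcup_iR_i$; the indices are not vertices of this graph. Given a distinguished world $w$, let $\M|\ell$ be the restriction of $\M$ to the worlds within distance $\ell$ of $w$, with the same index set.

The \emph{sum} of structures with a common index set $I$ is obtained by taking the disjoint union of the worlds and, for each $i\in I$, of the relations $R_i$. Its index set is again $I$, and the inclusion of each summand is a covering. It matters that the indices are shared: a union with disjoint index sets would make $\EB\bot$ true everywhere. All six classes are closed under restrictions and finite sums.

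\begin{lemma}[Locality]\label{lem:local}
For $\M\in\Cl$ we have $\M,w\models\alpha$ iff $\M|\ell,w\models\alpha$.
\end{lemma}
\begin{proof}
Let $\M_1$ be the sum of $\M$ with $q$ further copies of $\M$ and $q$ copies of $\M|\ell$. Let $\M_2$ be the sum of $\M|\ell$ with the same $2q$ copies. In both, distinguish $w$ in the first summand. By invariance it suffices to show that $\M_1,w$ and $\M_2,w$ agree on $\alpha$.

Let $0\le m\le q$. Consider tuples $\bar a$ in $\M_1$ and $\bar b$ in $\M_2$ of the same length, at most $q-m+1$, that begin with the distinguished worlds. Call the pair \emph{$m$-good} if its positions can be partitioned into groups so that:
\begin{enumerate}
\item[(i)] in both structures, entries from different groups are at distance greater than $2^m$;
\item[(ii)] for each group, the restrictions of $\M_1$ and $\M_2$ to the worlds within distance $2^m-1$ of the group are isomorphic, by a map that preserves $\rho$ and each $R_i$ and sends each $a_j$ of the group to $b_j$.
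\end{enumerate}
The pair $(w,w)$ is $q$-good.

We claim that for $m\ge1$ an $m$-good pair can be extended to an $(m-1)$-good pair with any prescribed new entry on either side. Say the new entry is $a$ in $\M_1$; the other side is symmetric.

Suppose first that $a$ is within distance $2^{m-1}$ of a group with isomorphism $f$. Add $a$ and $b=f(a)$ to that group. Paths of length at most $2^m-1$ from the old group stay inside the domain, respectively the range, of $f$. So $b$ is within distance $2^{m-1}$ of the old group, and $f$ restricts to an isomorphism at radius $2^{m-1}-1$ around the enlarged group. Condition (i) follows from the triangle inequality.

Otherwise let $a$ start a new group. At most $q-1$ of the additional summands of $\M_2$ contain an entry. Hence some summand of $\M_2$ without entries is a copy of the summand containing $a$, and we let $b$ be the copy of $a$ in it. In both cases the isomorphisms of the remaining groups are simply restricted. This proves the claim.

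Now an induction on formulas shows that $m$-good pairs agree on every formula of world rank at most $m$, whenever the variables for index objects have the same values on both sides. Atoms involving worlds are handled by (i) and (ii), and world quantifiers by the claim. Atoms and quantifiers for index objects are immediate, because the two structures have the same index set. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fo} for the general classes]
Given $\M,w$, define relations on $W\times\{0,\dots,\ell+1\}$ by
$$R_i(v,j)=R_i(v)\times\{\min(j+1,\ell+1)\},$$
and give $(v,j)$ the valuation of $v$. Let $\M^*$ be the part reachable from $(w,0)$. It belongs to $\Cl$, and the projection to $\M$ is a covering. The structure $\M^*|\ell$ consists of the worlds $(v,j)$ of $\M^*$ with $j\le\ell$, and in it the only neighbourhood of a world $(v,\ell)$ is $\emptyset$.

Suppose that $\M,w\equiv_\ell\M',w'$. Relate $(v,j)$ to $(v',j)$ when $v\equiv_{\ell-j}v'$. By Lemma~\ref{lem:types} this is a bisimulation between $\M^*|\ell$ and $\M'^*|\ell$, and it relates $(w,0)$ to $(w',0)$. By invariance and Lemma~\ref{lem:local}, $w$ and $w'$ agree on $\alpha$. \qed
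\end{proof}

No index set was changed in this argument. So it applies equally to the class used in \cite{PR}, where $I$ is countable and $W$ is arbitrary.

\begin{proof}[of optimality in Theorem~\ref{thm:fo}]
Define
\begin{align*}
\delta_0(x,y)&=\exists\tau\,R(x,\tau,y), & \delta_{j+1}(x,y)&=\exists z\,(\delta_j(x,z)\land\delta_j(z,y)),\\
\beta_0(x)&=Q_p(x), & \beta_{j+1}(x)&=\exists y\,(\delta_j(x,y)\land\beta_j(y)).
\end{align*}
Then $\beta_q$ has world rank $q$ and is equivalent to $\ED^{\ell}p$. Take the worlds $0,\dots,\ell$ and two equivalence relations, one pairing $2j$ with $2j+1$ and the other pairing $2j+1$ with $2j+2$; unpaired worlds form singleton classes. Make $p$ true either at $\ell$ alone or nowhere. The two structures lie in all six classes. At world $0$ they disagree on $\beta_q$, but agree on all formulas of depth less than $\ell$. \qed
\end{proof}

\section{Invariance over epistemic structures}

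In this section $\Cl$ is an epistemic class. The preceding argument no longer applies: a world at distance $\ell$ sees back towards the distinguished world, so truncation does not turn $\equiv_\ell$ into bisimilarity. We first remove the names of the agents by passing to hypergraphs. We then remove, one level at a time, the information about which successors share a class.

\begin{definition}[Hypergraph]
A \emph{hypergraph} $H=(V,E,\rho)$ consists of a non-empty set $V$ of vertices, a valuation $\rho$, and an indexed family $E$ of non-empty subsets of $V$, called edges, whose union is $V$. Distinct edges may have the same vertices. We write $E(v)$ for the set of edges containing $v$, and take these as the neighbourhoods of $v$.
\end{definition}

Size conditions apply to both $V$ and $E$. All hypergraphs in this section meet the size condition of $\Cl$, and each construction below preserves it. We first need a representation lemma; representations of neighbourhood models are used for completeness proofs in \cite{DY}.

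\begin{lemma}[Realization]\label{lem:real}
Let $H=(V,E,\rho)$ be a hypergraph and $A$ an abelian group, and let $\varepsilon_v:A\to E(v)$ be a surjection for each $v\in V$. Define a structure with worlds $V\times A$, index set $A$, the valuation inherited from $V$, and
$$(v,a)\;R_g\;(u,b)\quad\Leftrightarrow\quad \varepsilon_v(a+g)\text{ and }\varepsilon_u(b+g)\text{ are the same edge}.$$
This structure is epistemic, and its projection to $H$ is a covering.
\end{lemma}
\begin{proof}
Each $R_g$ is the kernel of a function, and so is an equivalence relation. Since all $\varepsilon_u$ are surjective, the $R_g$-class of $(v,a)$ projects onto the edge $\varepsilon_v(a+g)$. As $g$ varies, this edge ranges over all of $E(v)$. \qed
\end{proof}

Any $A$ with $|A|\ge|E|$ can be used, so the realization can be chosen in $\Cl$. We may therefore write $H,w\models\alpha$ to mean that $\alpha$ holds at some, equivalently every, world of a structure in $\Cl$ that is bisimilar to $H,w$. We say that $\alpha$ \emph{respects} a relation between pointed hypergraphs if related ones agree on $\alpha$. By definition $\alpha$ respects bisimilarity.

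The next relation compares edges exactly for $d$ steps, and thereafter compares only $k$-types. For $k=0$ it is the bounded bisimilarity of instantial neighbourhood logic \cite{INL}.

\begin{definition}[Mixed equivalence]
For vertices $v,v'$ of two hypergraphs, let $v\approx_{0,k}v'$ mean $v\equiv_kv'$. Two edges are \emph{$(d,k)$-matched} if every vertex of either is $\approx_{d,k}$-related to some vertex of the other. Let $v\approx_{d+1,k}v'$ mean that $v\equiv_kv'$ and that every edge at either vertex is $(d,k)$-matched with some edge at the other.
\end{definition}

\begin{lemma}\label{lem:base}
$\alpha$ respects $\approx_{\ell,0}$.
\end{lemma}

\begin{lemma}[Exchange]\label{lem:step}
For all $d,k\ge0$, if $\alpha$ respects $\approx_{d+1,k}$ then it respects $\approx_{d,k+1}$.
\end{lemma}

These two lemmas complete the proof of Theorem~\ref{thm:fo}. Indeed, starting from Lemma~\ref{lem:base} and applying Lemma~\ref{lem:step} $\ell$ times, we find that $\alpha$ respects $\approx_{0,\ell}$, which is $\equiv_\ell$. An epistemic structure has the same neighbourhoods as the hypergraph of all its equivalence classes. Hence $\equiv_\ell$-equivalent worlds of structures in $\Cl$ agree on $\alpha$.

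Both lemmas use the following construction. Suppose that $H,w\approx_{d,k}H',w'$. The \emph{layered product} $T$ has as vertices the triples $x=(j,v,v')$ with $0\le j\le d$ and $v\approx_{d-j,k}v'$. We put $\lev(x)=j$, $\pi x=v$ and $\pi'x=v'$, and give $x$ the common valuation of $v$ and $v'$. The \emph{root} is $o=(0,w,w')$. For each $x=(j,v,v')$ with $j<d$ and each $(d-j-1,k)$-matched pair of edges $C\ni v$ and $C'\ni v'$, there is an edge
$$\{x\}\cup\{(j+1,u,u')\in T\mid u\in C,\ u'\in C'\}.$$
The maps $\pi$ and $\pi'$ send this edge onto $C$ and $C'$. Thus:
\begin{enumerate}
\item[(T1)] $\pi$ maps each edge of $T$ onto an edge of $H$. If $\lev(x)<d$, every edge at $\pi x$ is the image of an edge at $x$. The same holds for $\pi'$ and $H'$.
\item[(T2)] Levels within an edge differ by at most one, and $\pi x\equiv_k\pi'x$ for all $x$.
\end{enumerate}
A vertex of level $d$ need not lie in any edge of $T$. In both proofs we complete $T$ to a hypergraph by attaching further edges at level $d$.

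\begin{proof}[of Lemma~\ref{lem:base}]
Let $H,w\approx_{\ell,0}H',w'$, with layered product $T$. Form $G$ from the disjoint union of $T$ and $H$, and $G'$ from the disjoint union of $T$ and $H'$, as follows. For each $x$ of level $\ell$ and each pair of edges $C\ni\pi x$ and $C'\ni\pi'x$, add an edge named $(x,C,C')$. Its vertex set is $\{x\}\cup C$ in $G$ and $\{x\}\cup C'$ in $G'$.

By (T1), $\pi$ together with the identity on $H$ is a covering from $G$ to $H$. So $G,o$ is bisimilar to $H,w$, and likewise $G',o$ to $H',w'$.

At every vertex of $T$, the edges of $G$ and of $G'$ have the same names. Apply Lemma~\ref{lem:real} to $G$ and $G'$, with one sufficiently large group $A$ and with the same maps $\varepsilon_x$ for $x\in T$. We obtain $\M,\M'\in\Cl$ that have the same index set and coincide on $T\times A$. A path from $(o,0)$ needs $\ell$ steps to reach level $\ell$, and one more to leave $T\times A$. Therefore $\M|\ell=\M'|\ell$ around $(o,0)$, and Lemma~\ref{lem:local} gives the result. \qed
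\end{proof}

\begin{proof}[of Lemma~\ref{lem:step}]
Let $H,w\approx_{d,k+1}H',w'$, with layered product $T$. By (T2), $\pi x\equiv_{k+1}\pi'x$ for all $x\in T$.

Let $U$ be the joint filtration of $H$ and $H'$ by $k$-types. Its vertices are the $k$-types realized in $H$ or $H'$, its edges are the sets $\tp_k[C]$ for edges $C$ of $H$ or $H'$, and the valuation of $t$ is $t\cap\Ps$. We define two hypergraphs by adding \emph{new edges} to the disjoint union of $T$ and $U$. For each $x$ of level $d$,
\begin{itemize}
\item $G$ has the new edge $\{x\}\cup\tp_k[C]$ for each edge $C\ni\pi x$ of $H$;
\item $G'$ has the new edge $\{x\}\cup\tp_k[C']$ for each edge $C'\ni\pi'x$ of $H'$.
\end{itemize}
Label the common vertex set by $\lambda(x)=\tp_k(\pi x)=\tp_k(\pi'x)$ for $x\in T$, and $\lambda(t)=t$ for $t\in U$. A new edge $\{x\}\cup\tp_k[C]$ has label set $\tp_k[C]$, because $\pi x\in C$. Together with (T1), this gives for every $x\in T$
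\begin{equation}\label{eq:labels}
\{\lambda[D]\mid D\text{ an edge of $G$ at }x\}=\{\tp_k[C]\mid C\text{ an edge of $H$ at }\pi x\}.
\end{equation}

\smallskip\noindent\emph{Step 1: every vertex $y$ of $G$ has $k$-type $\lambda(y)$.}
We use two observations.
\begin{enumerate}
\item[(a)] For each edge $D$ of $G$ there is an edge $C$ of $H$ or $H'$ with $\lambda[D]=\tp_k[C]$.
\item[(b)] For each $y$ there is a vertex $v$ of $H$ or $H'$, of $k$-type $\lambda(y)$, such that for every edge $C\ni v$ some edge $D\ni y$ of $G$ has $\lambda[D]=\tp_k[C]$.
\end{enumerate}
For (b), take $v=\pi y$ if $y\in T$, and any vertex of type $y$ if $y\in U$.

We show by induction on formulas $\phi$ of depth at most $k$ that $G,y\models\phi$ iff $\phi\in\lambda(y)$. It suffices to treat $\phi=\EB\psi$ and $\phi=\ED\psi$. Each is witnessed by one edge, in which all vertices, respectively some vertex, satisfy $\psi$. By the induction hypothesis, if $\lambda[D]=\tp_k[C]$ then $D$ is such an edge iff $C$ is. If $D\ni y$ witnesses $\phi$, the edge $C$ given by (a) contains a vertex of type $\lambda(y)$ and witnesses $\phi$ there. So $\phi\in\lambda(y)$. Conversely, if $\phi\in\lambda(y)$, then $\phi$ has a witness at the vertex $v$ of (b), and hence at $y$.

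\smallskip\noindent\emph{Step 2: $G,x\approx_{m,k}H,\pi x$ whenever $x\in T$ and $\lev(x)+m\le d+1$.}
We use induction on $m$. By Step~1 we always have $x\equiv_k\pi x$, which settles $m=0$. The case $m=1$ follows from Step~1 and (\ref{eq:labels}). If $m\ge2$ then $\lev(x)<d$, so every edge $D$ at $x$ is an edge of $T$. Its vertices $y$ satisfy $\lev(y)+m-1\le d+1$. By the induction hypothesis, $D$ is $(m-1,k)$-matched with $\pi[D]$. By (T1), the sets $\pi[D]$ are exactly the edges at $\pi x$. This completes the induction.

In particular $G,o\approx_{d+1,k}H,w$. Symmetrically, $G',o\approx_{d+1,k}H',w'$.

\smallskip\noindent\emph{Step 3: the identity is a bisimulation between $G$ and $G'$.}
We must check that each vertex has the same successors on both sides, and that each edge at the vertex on one side includes an edge at it on the other side. Only new edges need attention.

Let $x\in T$ have level $d$. Since $\pi x\equiv_{k+1}\pi'x$, Lemma~\ref{lem:types} gives both requirements at $x$.

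Let $t\in U$. A new edge $\{x\}\cup S$ at $t$ includes the edge $S$ of $U$, which contains $t$ and is present on both sides. So in $G$ the successors of $t$ are its successors in $U$ together with those $x$ of level $d$ for which $t\in\tp_k[\Suc(\pi x)]$. In $G'$ the same holds with $\pi'$ in place of $\pi$. The two sets agree by Lemma~\ref{lem:types}.

\smallskip
Since $\alpha$ respects $\approx_{d+1,k}$ and bisimilarity, it has the same truth value at $H,w$, at $G,o$, at $G',o$ and at $H',w'$. \qed
\end{proof}

\section{Fixed points and the second order invariance theorem}

We now allow quantification over sets of worlds, and return to the general classes.

\begin{theorem}\label{thm:mso}
Let $\Cl$ be the class of all, of all countable, or of all finite structures. A formula $\alpha(x)\in\SMSO$ is invariant over $\Cl$ iff it is equivalent over $\Cl$ to a $\muIQML$ formula.
\end{theorem}

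Again $(\Leftarrow)$ is Lemma~\ref{lem:inv}. For the converse we use two known results about \emph{transition systems} $\K=(S,E,\rho)$, which have a single binary relation $E$ and the usual modalities $\Diamond$ and $\Box$.

\begin{fact}[\cite{JW,CDK}]\label{fact:jw}
Over all, over countable, and over finite transition systems, every monadic second order formula in one free element variable that is invariant under ordinary bisimulation on the class is equivalent on the class to a formula of the modal $\mu$-calculus.
\end{fact}

The finite case is the main theorem of \cite{CDK}. For the other two cases, Janin and Walukiewicz \cite{JW} construct a $\mu$-calculus formula that holds in a pointed system iff the given formula holds in its $\omega$-expansion. This is a bisimilar tree, and it is countable if the system is.

A \emph{parity system} has a finite set $\Xs$ of variables. Each $X\in\Xs$ has a priority $\Omega(X)\in\mathbb N$ and a modal formula $\Delta(X)$ in negation normal form, in which variables occur only positively. The system is \emph{simple} if each $\Delta(X)$ is a positive boolean combination of literals and formulas $\Diamond Y,\Box Y$ with $Y\in\Xs$. Positive boolean combinations include $\top$ and $\bot$.

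On a transition system, a parity system is evaluated by the usual game. Eve moves at $\lor$ and $\Diamond$, Adam moves at $\land$ and $\Box$, and a player who cannot move loses. Literals and constants end the play according to their truth value. From $(s,X)$ the play continues at $(s,\Delta(X))$. Eve wins an infinite play if the largest priority met infinitely often is even. These games are determined, and $X$ \emph{holds} at $s$ if Eve wins from $(s,X)$.

\begin{fact}[see \cite{AN,BW}]\label{fact:games}
\emph{(a)} Every closed $\mu$-calculus formula is equivalent to a variable of a simple parity system. \emph{(b)} Every variable of a parity system is equivalent to a closed $\mu$-calculus formula obtained from the formulas $\Delta(X)$ by repeatedly binding variables with $\mu$ or $\nu$ and substituting for variables.
\end{fact}

We pass between structures and transition systems by reading $\EB$ as $\Diamond\Box$, as in the simulation of monotone logics by normal ones \cite{KW}. The additional difficulty is that each index must be given a neighbourhood at every world. We let an index that is not needed at a world see all successors of that world, which is harmless up to bisimulation.

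For a transition system $\K=(S,E,\rho)$, let $\K^\sharp$ be the structure with worlds $S$, indices $S$, valuation $\rho$ and
$$R_i(s)=\begin{cases}E(i)&\text{if } i\in E(s),\\ \bigcup_{t\in E(s)}E(t)&\text{otherwise.}\end{cases}$$
Conversely, for a structure $\M$ put
$$\Nb^+(w)=\{R_i(w)\cup F\mid i\in I,\ F\subseteq\Suc(w)\text{ finite}\}.$$
Enlarging neighbourhoods within a fixed set of successors is related to the use of supports in \cite{ESV1}. The states of the transition system $\M^\flat$ are the worlds of $\M$ and, as new states with empty valuation, the members of $\bigcup_w\Nb^+(w)$. Its transitions lead from $w$ to each $N\in\Nb^+(w)$, and from $N$ to each $v\in N$. Both constructions preserve the three size conditions.

\begin{lemma}\label{lem:interp}
\begin{enumerate}
\item An ordinary bisimulation between $\K$ and $\K'$ is a bisimulation between $\K^\sharp$ and $\K'^\sharp$.
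\item The identity on $W$ is a bisimulation between $\M$ and $(\M^\flat)^\sharp$.
\item For each $\alpha(x)\in\SMSO$ there is a monadic second order formula $\alpha^\circ(x)$ such that $\K,s\models\alpha^\circ$ iff $\K^\sharp,s\models\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $s$ be related to $s'$. The successors of $s$ in $\K^\sharp$ are the endpoints of the $E$-paths of length two from $s$, which gives ($\ED$forth). If $E(s)=\emptyset$ then $E(s')=\emptyset$, and both states have only the empty neighbourhood. Otherwise each neighbourhood of $s$ includes $E(t)$ for some $t\in E(s)$. Choose $t'\in E(s')$ related to $t$. Then $E(t')$ is a neighbourhood of $s'$ as required by ($\EB$forth). The converse relation is treated in the same way.

(2) In $(\M^\flat)^\sharp$ the neighbourhoods of $w\in W$ are the members of $\Nb^+(w)$ and the set $\Suc(w)$. Every $R_i(w)$ is among them, each of them includes some $R_i(w)$, and their union is $\Suc(w)$.

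(3) Let both sorts range over $S$, and replace $R(x,\tau,y)$ by
$$\big(E(x,\tau)\land E(\tau,y)\big)\lor\big(\neg E(x,\tau)\land\exists z\,(E(x,z)\land E(z,y))\big).$$
This is the definition of $\K^\sharp$. \qed
\end{proof}

\begin{lemma}\label{lem:compress}
For each closed $\mu$-calculus formula $\psi$ there is $\phi\in\muIQML$ such that $\M^\flat,w\models\psi$ iff $\M,w\models\phi$, for all structures $\M$ and worlds $w$.
\end{lemma}
\begin{proof}
Define \emph{block formulas} inductively. They are built from literals, constants and variables by $\land,\lor,\mu,\nu$ and the \emph{blocks} $\Diamond\Theta$ and $\Box\Theta$. Here $\Theta$ is a positive boolean combination of formulas $\Diamond\chi$ and $\Box\chi$ in which $\chi$ is a block formula. Block formulas are closed under substitution.

We first replace $\psi$ by a block formula. By Fact~\ref{fact:games}(a), $\psi$ is equivalent to a variable $X_0$ of a simple system. Define a new system whose variables are the pairs $(X,c)$ with $X\in\Xs$ and $c\in\{0\}\cup\Omega[\Xs]$. The priority of $(X,c)$ is $\max(\Omega(X),c)$. Let $\Theta_Y$ result from $\Delta(Y)$ by evaluating its literals under the empty valuation and replacing each variable $X$ by $(X,\Omega(Y))$. The formula attached to $(X,c)$ is $\Delta(X)$ with each variable $Y$ replaced by $\Theta_Y$.

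Paths in $\M^\flat$ alternate between worlds and new states. So the games from $(w,X_0)$ and from $(w,(X_0,0))$ offer the players the same choices, and corresponding finite plays have the same winner. In an infinite play, the priority met at a new state and the one met at the next world are replaced by their maximum. This does not change the largest priority met infinitely often. By Fact~\ref{fact:games}(b), $\psi$ is therefore equivalent at all worlds of $\M^\flat$ to one closed block formula.

Next we translate block formulas into $\muIQML$. Put $\Theta$ in disjunctive normal form under $\Diamond$ and in conjunctive normal form under $\Box$, distribute the outer modality, and merge conjoined boxes and disjoined diamonds. Only two kinds of block remain. We translate them as follows, treating subformulas recursively:
\begin{align*}
\Diamond\big(\Box\chi\land\textstyle\bigwedge_j\Diamond\chi_j\big)&\ \mapsto\ \EB\chi\land\textstyle\bigwedge_j\ED(\chi\land\chi_j),\\
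\Box\big(\Diamond\chi\lor\textstyle\bigvee_j\Box\chi_j\big)&\ \mapsto\ \AD\chi\lor\textstyle\bigvee_j\AB(\chi\lor\chi_j).
\end{align*}
To justify the first line, let $B,B_1,\dots,B_n\subseteq W$. Some member of $\Nb^+(w)$ is included in $B$ and meets every $B_j$ iff some $R_i(w)$ is included in $B$ and $\Suc(w)$ meets every $B\cap B_j$. For the direction from right to left, add one witness for each $j$ to $R_i(w)$. The second line is dual to the first.

It follows by induction that the worlds satisfying a block formula in $\M^\flat$ are those satisfying its translation in $\M$, when the values of the free variables are intersected with $W$. For fixed points, note that if monotone operators satisfy $f(B)\cap W=g(B\cap W)$ for all $B$, then the approximants of $g$ are the intersections with $W$ of those of $f$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mso}]
Let $\alpha$ be invariant over $\Cl$. By Lemma~\ref{lem:interp}(1,3), $\alpha^\circ$ is invariant under ordinary bisimulation on the transition systems meeting the size condition of $\Cl$. Take $\psi$ from Fact~\ref{fact:jw}, and then $\phi$ from Lemma~\ref{lem:compress}. For $\M\in\Cl$, Lemma~\ref{lem:interp}(2,3) gives
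$$\M,w\models\alpha\ \Leftrightarrow\ (\M^\flat)^\sharp,w\models\alpha\ \Leftrightarrow\ \M^\flat,w\models\psi\ \Leftrightarrow\ \M,w\models\phi.$$
Thus $\alpha$ is equivalent to $\phi$ over $\Cl$. \qed
\end{proof}

Over arbitrary transition systems, quantifiers over sets of edges yield no further invariant properties (see \cite{GHO}). When the indices form a sort, they do.

\begin{proposition}\label{prop:edges}
Let $\Ps\ne\emptyset$. There is a formula $\exists F\,\beta(F,x)$, with $F$ ranging over subsets of the ternary relation $R$ and $\beta$ first order, that is invariant over all structures but is not equivalent to any $\muIQML$ formula over finite structures.
\end{proposition}
\begin{proof}
Let $D(w)$ be the set of worlds reachable from $w$ in at least one step. Call $w$ \emph{exhaustive} if
\begin{itemize}
\item no world of $\{w\}\cup D(w)$ has an empty neighbourhood, and
\item for each $v\in D(w)$ there is $i$ such that all worlds of $R_i(w)$ are bisimilar to $v$.
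\end{itemize}
This property is invariant. Indeed, let $w$ be exhaustive and $w'$ bisimilar to $w$. Each $v'\in D(w')$ is bisimilar to some $v\in D(w)$. The first condition transfers by Lemma~\ref{lem:inv} applied to $\EB\bot$, and the second by ($\EB$forth).

Put $Z_F(y,z)=\exists\tau\exists y'\exists z'(F(y,\tau,y')\land F(z,\tau,z'))$. Let $\beta$ state that:
\begin{itemize}
\item $Z_F$ is a bisimulation whose domain contains all successors of $x$;
\item neither $x$ nor any world in this domain has an empty neighbourhood;
\item each $y$ in this domain satisfies $\exists\tau\forall z\,(R(x,\tau,z)\to Z_F(y,z))$.
\end{itemize}
The domain of a bisimulation is closed under successors, so $\beta(F,w)$ implies that $w$ is exhaustive. Conversely, let $w$ be exhaustive. For each bisimilarity class $B$ within $D(w)$, choose $i_B$ with $R_{i_B}(w)\subseteq B$. These indices are distinct, since the sets $R_i(w)$ are non-empty. Let $F$ consist of all triples $(v,i_B,u)\in R$ with $v\in B$. As each such $R_{i_B}(v)$ is non-empty, $Z_F$ is bisimilarity on $D(w)$, and $\beta(F,w)$ holds.

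Now take the worlds $w,0,\dots,n$ and the indices $0,\dots,n$. Let $R_i(w)=\{i\}$ and $R_i(j)=\{\max(j-1,0)\}$, and let $p$ hold only at $0$. The worlds $0,\dots,n$ are pairwise non-bisimilar, and $w$ is exhaustive. When all neighbourhoods are singletons, $\EB$ and $\AB$ are $\Diamond$ and $\Box$ for the successor relation. So on such structures a given $\phi\in\muIQML$ is equivalent to a variable of a fixed simple system. For large $n$, the same variables hold at two worlds $i<i'$. Redefine $R_i(w)$ as $\{i'\}$. Since $w$ has no predecessors, this does not change the truth value of $\phi$ at $w$. But $w$ is no longer exhaustive, because $i$ is still reachable through $i'$. \qed
\end{proof}

\section{Fixed points over epistemic structures}

Theorem~\ref{thm:fo} holds equally for general and epistemic classes. Theorem~\ref{thm:mso} does not.

\begin{theorem}\label{thm:fail}
Let $\Ps$ contain at least four propositions. There is $\alpha(x)\in\SMSO$ that is invariant over all epistemic structures but is not equivalent to any $\muIQML$ formula over finite epistemic structures. Hence the analogue of Theorem~\ref{thm:mso} fails for each of the three epistemic classes.
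\end{theorem}

Call the propositions $s,c,a,b$. For $e\in\{a,b\}$ define
\begin{align*}
D_e\,\phi&=\ED\big(c\land\ED(e\land\ED(s\land\phi))\big),\\
\gamma_e(x)&=\exists\tau\exists y\exists z\,\big(R(x,\tau,y)\land R(x,\tau,z)\land Q_c(y)\land Q_e(z)\big).
\end{align*}
An \emph{$e$-move} is a path of three steps that visits a $c$-world, an $e$-world and an $s$-world, in this order. Thus $D_e\phi$ says that some $e$-move ends in $\phi$. In an epistemic structure, an $s$-world satisfying $\gamma_e$ has an $e$-move to itself. Put
$$\theta=s\land\ED c\land\AD(a\lor b)\land\neg\nu X.D_aD_bX,$$
and let $\alpha(x)$ be the conjunction of $\gamma_a(x)$ with the translation of $\theta$. The theorem follows from the next two lemmas.

\begin{lemma}
$\alpha$ is invariant over all epistemic structures.
\end{lemma}
\begin{proof}
Suppose that $\M,w$ and $\M',w'$ are bisimilar and epistemic, and that $\alpha$ holds at $w$ but not at $w'$. By Lemma~\ref{lem:inv}, $w'$ satisfies $\theta$, so it falsifies $\gamma_a$. Some class at $w'$ contains a $c$-world, and by $\AD(a\lor b)$ that class contains an $a$-world or a $b$-world. Hence $w'$ satisfies $\gamma_b$.

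So $w$ has an $a$-move to itself and $w'$ has a $b$-move to itself. Let $B$ be the set of worlds of $\M$ bisimilar to $w$, and thus also to $w'$. By repeated use of ($\ED$forth), every world of $B$ has both an $a$-move and a $b$-move into $B$. Therefore $\nu X.D_aD_bX$ holds throughout $B$. This contradicts $w\models\theta$. \qed
\end{proof}

\begin{lemma}
No $\muIQML$ formula is equivalent to $\alpha$ over finite epistemic structures.
\end{lemma}
\begin{proof}
Let $H_n$ be the hypergraph with vertices $s_j,c_j,a_j,b_j$ on each \emph{level} $j=1,\dots,n$. Each vertex satisfies only the proposition it is named after. Put $e_j=a_j$ for even $j$ and $e_j=b_j$ for odd $j$. The edges are
\begin{gather*}
\{c_j\},\quad\{a_j\},\quad\{b_j\},\quad\{s_j,a_j\},\quad\{s_j,b_j\},\quad\{s_j,c_j,e_j\},\\
\{c_j,a_h\}\text{ and }\{c_j,b_h\}\text{ for }h<j.
\end{gather*}
By Lemma~\ref{lem:real}, $H_n$ is covered by a finite epistemic structure. A covering preserves $\muIQML$ formulas. It also preserves $\gamma_a$, read as `some neighbourhood contains a $c$-world and an $a$-world'. So we may evaluate all formulas in $H_n$.

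An $a$-move from $s_j$ ends in some $s_h$ with $h\le j$, and $h=j$ is possible only for even $j$. The same holds for $b$-moves with odd $j$. So an $a$-move followed by a $b$-move strictly lowers the level. Hence $\theta$ holds at every $s_j$, and $\alpha$ holds at $s_j$ iff $j$ is even.

Let $\K_n$ be the transition system given by the successor relation of $H_n$. On it, $\AB\psi$ is $\Box\psi$, and $\EB\psi$ is
$$\psi\land\big(\neg s\lor\Diamond((a\lor b)\land\psi)\big).$$
This is because the minimal edges at $s_j$ are $\{s_j,a_j\}$ and $\{s_j,b_j\}$, while all other vertices lie in singleton edges. Given $\phi\in\muIQML$, Fact~\ref{fact:games}(a) therefore provides a simple system, independent of $n$, with a variable $X_0$ that holds in $\K_n$ exactly where $\phi$ holds in $H_n$.

Let $L_j$ record which variables hold at each of $s_j,c_j,a_j,b_j$. It takes at most $\kappa=2^{4|\Xs|}$ values. Call a level $j$ \emph{inner} if $L_j$ also occurs at a lower level and at a higher level. At most $2\kappa$ levels are not inner. So for $n=4\kappa+2$ there are two consecutive inner levels.

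Define a game $\Gamma_j$ by modifying the evaluation game from $(s_j,X_0)$ in two ways. Moves between $c_j$ and $e_j$ are forbidden, in both directions. A move to a position $(v,Y)$ with $v$ outside level $j$ ends the play, and Eve then wins iff $Y$ holds at $v$.

\begin{claim}
If $j$ is inner, the winner of the evaluation game from $(s_j,X_0)$ also wins $\Gamma_j$.
\end{claim}

That player follows a winning strategy for the evaluation game. Every move of the opponent in $\Gamma_j$ is legal in the evaluation game, so all positions reached are winning for the player there. If the strategy prescribes the forbidden move from $c_j$ to $(e_j,Y)$, choose $h<j$ with $L_h=L_j$. The player moves instead to the vertex of level $h$ that carries the same proposition as $e_j$. This vertex is a successor of $c_j$, and $Y$ has the same truth value there as at $e_j$, so the player wins at once. If the strategy prescribes the forbidden move from $e_j$ to $(c_j,Y)$, the player moves to $(c_h,Y)$ for some $h>j$ with $L_h=L_j$, and wins in the same way. All other plays follow the strategy, and are won by the player. This proves the claim.

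Finally, let $j$ and $j+1$ both be inner. Within their levels, $\Gamma_j$ and $\Gamma_{j+1}$ are isomorphic, since the only link that depends on parity has been removed. Moves out of a level lead from its $c$-vertex to all lower $a$- and $b$-vertices, and from its $a$- and $b$-vertices to all higher $c$-vertices. Since both levels are inner,
$$\{L_h\mid h<j\}=\{L_h\mid h<j+1\}\quad\text{and}\quad\{L_h\mid h>j\}=\{L_h\mid h>j+1\}.$$
So corresponding positions offer the same outcomes on leaving the level, and the two games have the same winner. By the claim, $\phi$ has the same truth value at $s_j$ and $s_{j+1}$. But $\alpha$ distinguishes these two vertices. \qed
\end{proof}

\section{Discussion}

We have seen that $\IQML$ is expressively complete for a much stronger logic than $\SFO$. As long as worlds are quantified only at first order, no quantification over the agents alone produces a new invariant property, or even raises the bound on modal depth. This is so over finite and epistemic structures as well. Padmanabha and Ramanujam \cite{PR} raise the treatment of transitive closures as a further direction. Theorem~\ref{thm:mso} gives a characterization that covers all monadic fixed points, provided that no frame condition is imposed.

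Some questions remain open. Theorem~\ref{thm:fail} shows that $\muIQML$ is too weak for invariant $\SMSO$ over epistemic structures; is there a natural modal language that captures this fragment? Does Theorem~\ref{thm:mso} hold when the index set is countable but the set of worlds is arbitrary? Our reduction uses as many indices as worlds, and so does not cover that class. Finally, the proof of the exchange lemma uses the symmetry of the accessibility relations, and we do not know what happens over finite S4 structures.

\end{document}
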